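# Sharp Limits on Inexact Proximal Steps for Black-Box Nonsmooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

Wei, Qi and Birge introduced a descent inequality with exponent $q>1$, used it to relax Rockafellar's summable relative errors to $\limsup\delta_k<1$, and asked how it can be solved for nonsmooth $f$. Both tests need an exact subgradient at the new point. We determine when black-box methods can pass them. The function $f$ is finite and convex on $R^n$, $n\ge2$, and near its unique minimizer $x^*$ the gap $f-f^*$ lies between positive multiples of $\|x-x^*\|^p$ and $\|x-x^*\|^s$, $1\le s\le p$. The inequality can be solved for every such $f$, every center and every parameter if and only if $q(1-1/s)>1-1/p$. For $p>1$, a convergent method that chooses its own proximal parameters can guarantee $\limsup\delta_k<1$ if and only if $s=p$. The best guarantee is then exactly $\sqrt{1-(\alpha/\beta)^{2/p}}$, where $\alpha\le\beta$ are the asymptotic growth constants. Hence summable errors cannot be guaranteed when $\alpha<\beta$. These lower bounds allow randomization and any finite number of oracle calls per step.

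*Keywords:* Nonsmooth convex function; Inexact proximal minimization; Relative error; Oracle lower bound

*AMS Subject Classification:* Primary 90C25, Secondary 90C60

## 1 INTRODUCTION

Consider the problem

$$\min\{f(x):\ x\in R^n\},\tag{1}$$

where $f$ is convex and may be nonsmooth. The method of Wei, Qi and Birge [13] passes from $x=x_k$ to any $y=x_{k+1}$ such that

$$g^T(x-y)\ge t\|g\|^q\quad\text{for some } g\in\partial f(y),\tag{2}$$

where $q>1$ and $t=t_k>0$. Its main instance is the inexact proximal step

$$\big\|cg+\|y-x\|^{\tau-1}(y-x)\big\|\le\delta\|y-x\|^\tau\quad\text{for some } g\in\partial f(y),\tag{3}$$

with order $\tau>0$, proximal parameter $c=c_k>0$ and tolerance $\delta=\delta_k$. Rockafellar [10] introduced (3) for $\tau=1$ under the condition

$$\sum_{k=1}^\infty\delta_k<+\infty.\tag{4}$$

The convergence and rate theorems of [13] need only

$$\limsup_{k\to\infty}\delta_k<1.\tag{5}$$

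The authors of [13] suggested that this weakening could matter in computation, and they ended by asking how (2) can be solved when $f$ is nonsmooth. For later work on constant tolerances, see [7,11].

It is well known that a point with a small exact subgradient may be out of reach of a black-box method; see [8,14] for impossibility theorems on nonconvex Lipschitz functions. Implementable proximal schemes for nonsmooth convex functions usually work with $\varepsilon$-subgradients [1,2,12]. This difficulty does not settle the matter for the functions with two-sided growth of exponent $p>1$ studied in [13], because all their subgradients near the minimizer are small. Rates of minimization for such classes are studied in [4,5] in the quadratic case. We know of no earlier answer to the following question: for which $q$ and $\delta_k$ can the steps (2) and (3) be carried out at all?

We answer it for finite convex functions on $R^n$, $n\ge2$, with a unique minimizer, lower growth of exponent $p$ and upper growth of exponent $s\le p$. In Section 2 we show that (2) can be solved for all such $f$ and all $x$ and $t$ exactly when

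$$q\,(1-1/s)>1-1/p.$$

In Section 3 we take $p>1$ and consider whole runs of convergent methods, which may choose their starting points and their parameters $c_k$. If $s=p$ and the asymptotic growth constants are $\alpha\le\beta$, the least value of $\limsup\delta_k$ that can be guaranteed is

$$\sigma=\sqrt{1-(\alpha/\beta)^{2/p}}.\tag{6}$$

If $s<p$, not even (5) can be guaranteed. The same section treats one deterministic step with $\tau=1$ and a prescribed $c$, under global growth bounds with $s=p$ and $\alpha<\beta$. There the threshold equals $\sigma$ for $p\le2$ and is strictly larger for $p>2$. Section 4 discusses the scope of these results.

## 2 THE BASIC STEP AND ITS SOLVABILITY

### 2.1 Black-Box Methods

Throughout, $n\ge2$, and $f:R^n\to R$ is convex with a unique minimizer $x^*$ and minimum $f^*$. As in [13], put

$$\alpha_p(f)=\liminf_{y\to x^*}\frac{f(y)-f^*}{\|y-x^*\|^p},\qquad \beta_p(f)=\limsup_{y\to x^*}\frac{f(y)-f^*}{\|y-x^*\|^p}.$$

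For $1\le s\le p$ and $0<\alpha\le\beta$, define

$$\mathcal G(s,p)=\{f:\ \alpha_p(f)>0,\ \beta_s(f)<\infty\},\qquad \mathcal F(p,\alpha,\beta)=\{f:\ \alpha_p(f)\ge\alpha,\ \beta_p(f)\le\beta\}.$$

For these functions, $\mathcal G(p,p)$ is the class called $CC(x^*;\{p\})$ in [13].

A *method* selects test points $z_1,z_2,\dots$. After selecting $z_j$, it is told the germ of $f$ at $z_j$. The germ determines $f(z_j)$, the whole set $\partial f(z_j)$ and all derivatives that exist there, so this is the strongest of the local oracles of [9]. Every point that the method proposes counts as a test point.

Each decision is an arbitrary function of the earlier answers and of a random seed. We take it to be defined for every list of germs, and to be measurable in the seed whenever the answers are germs of a fixed sequence of functions. Our positive results use only deterministic methods that receive the value and one arbitrary subgradient. The rules for subdifferentials of maxima and compositions [6, Chapter VI] are used without further comment.

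The lower bounds use a nearly circular cone whose vertex cannot be found. Fix $0<\varepsilon\le1$. For $w\in R^m$, choose rational vectors $w_i$ with $\|w_i-w\|<4^{-i}$. For $(u,h)\in R^m\times R$, put

$$V_w(u,h)=\sup_{i\ge1}\,(1+\varepsilon2^{-i})\big(\|u-hw_i\|-4^{-i}h\big),\qquad v_w(u)=V_w(u,1).\tag{7}$$

**LEMMA 2.1**

(i) *The terms in* (7) *converge locally uniformly to $\|u-hw\|$, and $V_w$ is finite and sublinear. Near any point with $u\ne hw$, it is the maximum of finitely many of its terms.*

(ii) *$\|u-w\|\le v_w(u)\le(1+\varepsilon)\|u-w\|$.*

(iii) *If $u\ne w$ and $\zeta\in\partial v_w(u)$, then $\|\zeta\|\ge1$. As $u\to w$, both $\|\zeta\|$ and $v_w(u)/\|u-w\|$ tend to* 1.

*Proof* The convergence is clear, and every term is sublinear. Let $D=\|u-hw\|>0$. The $i$th term is at least $(1+\varepsilon2^{-i})(D-2\cdot4^{-i}|h|)$, which exceeds $D$ for large $i$. Thus one term is strictly above the limit, and it dominates all but finitely many terms on a neighbourhood. This proves (i).

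For $h=1$, each term is at most $(1+\varepsilon)\|u-w\|$, and the limit is $\|u-w\|$. This proves (ii). It also gives $\|\zeta\|\ge1$, since $\zeta^T(u-w)\ge v_w(u)$.

Finally, every term is negative at $(w,1)$. For any $I$, the first $I$ terms can therefore be omitted on a small ball about $w$. On that ball $v_w$ has Lipschitz constant at most $1+2^{-I}$. This completes (iii). ∎

**LEMMA 2.2** *Let $\mathcal P$ be a countable family of functions, let $\Pi:R^n\to R^m$ be a Borel map, and fix a method. For all but countably many $w\in R^m$, the following holds with probability one. If the germ of $f$ at each point outside $\Pi^{-1}(w)$ is the germ of a member of $\mathcal P$, then no test point of the run on $f$ lies in $\Pi^{-1}(w)$.*

*Proof* For a list $(P_1,\dots,P_j)$ in $\mathcal P$, $j\ge0$, consider the test point selected after answers supplied by $P_1,\dots,P_j$. This gives countably many random vectors $Z$, and each $\Pi(Z)$ has at most countably many atoms. If $w$ is none of these atoms, then almost surely $\Pi(Z)\ne w$ for all $Z$. On this event, induction on $j$ shows that every test point of the run on $f$ is one of the $Z$. ∎

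The minimizer can, however, be approximated with a certificate.

**LEMMA 2.3** *There is a deterministic method which, given $\eta>0$, finds $\hat x$ with $\|\hat x-x^*\|\le\eta$ after finitely many calls.*

*Proof* Test a dense sequence $\{z_i\}$, obtaining $g_i\in\partial f(z_i)$, and form the cutting-plane sets

$$L_j=\{y:\ f(z_i)+g_i^T(y-z_i)\le\min_{l\le j}f(z_l)\ \text{ for all } i\le j\}.$$

They are nested, closed and convex, and they contain $x^*$. Since $\partial f$ is locally bounded, the supremum of the cutting planes is $f$, so $\bigcap_jL_j=\{x^*\}$. By compactness, any given sphere about $x^*$ misses $L_j$ for large $j$. By convexity, $\operatorname{diam}L_j\to0$. Stop when $\operatorname{diam}L_j\le\eta$, and take any $\hat x\in L_j$. ∎

### 2.2 The Critical Exponent

**Algorithm 1** Let $x\ne x^*$ be given. For $j=1,2,\dots$, find $\hat x_j$ with $\|\hat x_j-x^*\|\le2^{-j}$, put

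$$y_j=\hat x_j+\frac{x-\hat x_j}{j+1},$$

and obtain $g_j\in\partial f(y_j)$.

The trial points satisfy

$$x-y_j=j(y_j-\hat x_j),\qquad j\|y_j-x^*\|\to\|x-x^*\|.\tag{8}$$

The next estimate is elementary. For $s=2$ it follows from the interpolation inequality in [4, Theorem 2.6].

**LEMMA 2.4** *Let $f\in\mathcal G(s,p)$, $0<\alpha<\alpha_p(f)$ and $\beta>\beta_s(f)$. If $\rho=\|y-x^*\|>0$ and $r\ge0$ are small enough, then every $g\in\partial f(y)$ satisfies*

$$g^T(y-x^*)\ge\alpha\rho^p+r\|g\|-\beta r^s.\tag{9}$$

*In particular, for small $\rho$,*

$$\|g\|\le2^s\beta\rho^{s-1},\qquad g^T(y-x^*)\ge(\alpha\rho^p/\beta)^{1/s}\|g\|.\tag{10}$$

*Proof* Evaluate the subgradient inequality for $g$ at $x^*+rg/\|g\|$ to get (9). Then take $r=2\rho$ and $r=(\alpha\rho^p/\beta)^{1/s}$. ∎

**THEOREM 2.1** *Let $n\ge2$, $1\le s\le p$ and $q>1$.*

(i) *Suppose that $q(1-1/s)>1-1/p$. For every $f\in\mathcal G(s,p)$, $x\ne x^*$ and $t>0$, the pair $(y_j,g_j)$ of Algorithm* 1 *satisfies* (2) *for all large $j$. If $x=x^*$, then $\partial f(x)=\{0\}$ and $y=x$ satisfies* (2).

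(ii) *Suppose that $q(1-1/s)\le1-1/p$. For every $x$, every $t>0$ and every method, there is $f\in\mathcal G(s,p)$ such that, with probability one, no test point $y$ satisfies* (2).

*Proof* Put $a=1-1/s$ and $b=1-1/p$, so that $0\le a\le b<1$.

(i) Here $s>1$. Hence $\partial f(x^*)=\{0\}$, and $g_j\to0$ by (10). Let $\rho_j=\|y_j-x^*\|$ and $S_j=g_j^T(y_j-x^*)$. Below, $j$ is large and the $C_i$ are positive constants.

Taking $r=0$ and $r=(\|g_j\|/(2\beta))^{1/(s-1)}$ in (9) gives $S_j\ge\alpha\rho_j^p$ and $S_j\ge C_1\|g_j\|^{1/a}$. Therefore

$$S_j=S_j^{\,b}S_j^{1/p}\ge C_2\|g_j\|^{b/a}\rho_j.$$

By (8) and (10), $2^{-j}\|g_j\|\le S_j/2$. Using (8) again,

$$g_j^T(x-y_j)\ge j\,(S_j-2^{-j}\|g_j\|)\ge C_3\|g_j\|^{b/a}.$$

Since $q>b/a$ and $g_j\to0$, inequality (2) holds for large $j$.

(ii) We may assume $x=0$. Write $y=(u,h)\in R^{n-1}\times R$. Take $\varepsilon=1$ and $\|w\|\le1$, and put $x^*=(w,1)$. With $0^0=1$, define the convex functions

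$$U(y)=\max\{V_w(y),\ \tfrac12-h\},\qquad f_0(y)=\max_{0\le r\le1}\{r^aU(y)+r^b|h-1|-r\}.$$

First let $\rho=\|y-x^*\|\le1/5$. Then $U(y)=V_w(y)=hv_w(u/h)$ lies between $\|u-hw\|$ and $2\|u-hw\|$. So $\ell=U(y)+|h-1|$ satisfies $\rho/2\le\ell\le5\rho\le1$.

The expression maximized in $f_0$ lies between $r^b\ell-r$ and $r^a\ell-r$. The first equals $(\ell/2)^p$ at $r=(\ell/2)^p$. The second is positive only if $r<\ell^s$, and it is then at most $\ell^s$. Hence

$$(\rho/4)^p\le f_0(y)\le(5\rho)^s\qquad(\rho\le1/5).\tag{11}$$

Thus $f_0\in\mathcal G(s,p)$, with minimizer $x^*$.

We claim that there is $C$, independent of $w$, such that

$$g\ne0\quad\text{and}\quad -g^Ty\le C\|g\|^q\tag{12}$$

whenever $y$ is off the ray $\{hx^*:h>0\}$ and $g\in\partial f_0(y)$.

If $\rho\ge1/5$, convexity and (11) give $\|g\|\ge5\cdot20^{-p}$, while $-g^Ty\le f_0(0)\le3/2$. So (12) holds in this case.

If $\rho<1/5$, then $V_w(y)>0$. We show that

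$$g=A\zeta+(0,B),\qquad \zeta\in\partial V_w(y),\quad A>0,\quad |B|\le A^q.$$

For $a=0$ this holds with $A=1$. For $a>0$, the maximized expression is strictly concave in $r$ and has infinite slope at $0$. It therefore has a unique maximizer $r\in(0,1]$. Then $A=r^a$ and $|B|\le r^b\le A^q$, because $qa\le b$.

By Lemma 2.1(iii), the $u$-component of $\zeta$ has norm at least 1, so $\|g\|\ge A$. By sublinearity, $\zeta^Ty=V_w(y)>0$. Hence $-g^Ty\le|B|h\le2\|g\|^q$, and (12) is proved.

Fix $N$ with $tN^{q-1}>C$, and let $f=Nf_0$. By (12), every solution of (2) for $f$ lies on the ray. Off the ray, $U$ is locally the maximum of $\frac12-h$ and finitely many terms of (7). For $u\ne hw$ this is Lemma 2.1(i). For $u=hw$ and $h\le0$, it holds because the terms tend to $0<\frac12-h$, with locally uniform convergence.

The germs of $f$ off the ray thus come from one countable family, independent of $w$. Apply Lemma 2.2 with $\Pi(u,h)=u/h$ for $h>0$ and $\Pi=0$ otherwise. It provides a $w$ for which the ray is almost surely never tested. ∎

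For example, when $p=q=2$, inequality (2) can always be solved if and only if $s>4/3$.

## 3 TOLERANCES FOR THE PROXIMAL POINT METHOD

A method now also marks some test points as iterates $x_1,x_2,\dots$. It decides whether to mark a point after seeing the answer there, and it may return to earlier points. It is *convergent* on a class if, for each $f$ in the class, it almost surely marks infinitely many points and $x_k\to x^*$. There is no bound on the number of calls between two marks.

Let $\delta(x,y)$ be the infimum of the $\delta\ge0$ for which (3) holds with some $c>0$. For $y\ne x^*$ and $\delta<1$, minimizing over $c$ shows that $\delta(x,y)\le\delta$ exactly when $y\ne x$ and

$$\text{some } g\in\partial f(y) \text{ makes an angle } \phi<\pi/2 \text{ with } x-y, \text{ where } \sin\phi\le\delta.\tag{13}$$

Such a step decreases $f$. Condition (13) does not involve $\tau$, and a lower bound on $\delta(x_k,x_{k+1})$ is a lower bound on $\delta_k$ for every choice of $c_k$.

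### 3.1 An Attainable Tolerance

**Algorithm 2** Given $x_k\ne x^*$, run Algorithm 1 with $x=x_k$. Take the first $j\ge k$ for which

$$\|y_j-\hat x_j\|\ge(k+1)2^{-j}\quad\text{and}\quad c:=\|x_k-y_j\|^{\tau-1}\,\frac{g_j^T(x_k-y_j)}{\|g_j\|^2}\ge k.$$

Set $x_{k+1}=y_j$, $c_k=c$ and $\delta_k=\sin\phi$, where $\phi$ is the angle between $g_j$ and $x_k-y_j$.

The algorithm uses no growth constants or exponents. In the next theorem $\partial f(x^*)=\{0\}$, so a start at $x^*$ is recognized, and the method then stays there with $\delta_k=0$.

**THEOREM 3.1** *Let $p>1$, $f\in\mathcal F(p,\alpha,\beta)$ and $x_1\ne x^*$. Each iteration of Algorithm* 2 *takes finitely many calls and satisfies* (3). *Moreover, $x_k\to x^*$ superlinearly and $\limsup\delta_k\le\sigma$. If $\alpha=\beta$, the requirement $\delta_k\le2^{-k}$ may be added to the acceptance test.*

*Proof* Put $\theta=\arcsin\sigma<\pi/2$, so that $\cos\theta=(\alpha/\beta)^{1/p}$. By (10) with $s=p$, the angle between $g\in\partial f(y)$ and $y-x^*$ has upper limit at most $\theta$ as $y\to x^*$. (This is the angle behind Goffin's condition number [3].) If $\|y_j-\hat x_j\|\ge L2^{-j}$ with $L\ge2$, then $y_j\ne x^*$, and by (8) the angle between $y_j-x^*$ and $x_k-y_j$ is at most $\arcsin(1/L)$.

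Fix $k$ and let $j\to\infty$. Then $\limsup\phi\le\theta$, $g_j\to0$ and $x_k-y_j\to x_k-x^*\ne0$. Hence $c\to\infty$, and some $j$ is accepted. If $\theta=0$, the added requirement is also met for large $j$. Substituting $c_k$ and $\delta_k$ in (3) gives equality.

For the accepted $j$, put $\ell=\|y_j-\hat x_j\|$. Then

$$\|x_{k+1}-x^*\|\le\tfrac32\ell,\qquad \|x_k-x^*\|\ge(j+\tfrac12)\ell\ge(k+\tfrac12)\ell.$$

This proves superlinear convergence. The two angle bounds, with $L=k+1$, now give $\limsup\delta_k\le\sin\theta$. ∎

### 3.2 The Lower Bound

One corner in the level sets blocks steps only from certain centers, and a method that looks ahead can avoid those centers. We therefore change the shape of the level sets from one scale to the next. The first shape confines the iterates to a half-space. The later shapes force them into narrower and narrower cones, and finally onto an axis that the method cannot find.

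Fix $p>1$, $\beta>0$, $0<\varepsilon\le1$ and a countable set $\Theta\subset(0,\pi/2)$. A nonzero vector $X=(\xi,h)\in R^2$ with $\xi\ge0$ has a *polar angle* $\psi\in[0,\pi]$, defined by $X=\|X\|(\sin\psi,\cos\psi)$. For $\theta\in\Theta$ and rational multiples $a\in[0,\pi/2]$ of $\pi$, put

$$\gamma^\pm_{\theta,a}(X)=\max\{\|X\|\cos\theta,\ \xi\sin(a+\theta)\pm h\cos(a+\theta)\},\qquad \bar\gamma_\theta=\max\{\gamma^+_{\theta,\pi/2},\gamma^-_{\theta,\pi/2}\}.$$

We call these functions *letters of angle $\theta$*, and we call the norm term and the linear terms their *pieces*. There are countably many letters. Each is convex, is nondecreasing in $\xi\ge0$, and lies between $\|X\|\cos\theta$ and $\|X\|$. A *word* is a finite list of letters. An infinite list $\omega=(\omega_1,\omega_2,\dots)$, with angles $\theta_i$, is *admissible* if $\inf_i i\cos\theta_i>0$.

Let $I_1=[1/2,\infty)$ and $I_i=[2^{-i},2^{1-i}]$ for $i\ge2$. Let $\varphi_i(r)$ equal $\beta r^p$ on $I_i$, continued outside $I_i$ by the tangent lines at its endpoints. For $w\in R^{n-1}$ and $y=(u,h)\in R^{n-1}\times R$, define

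$$X(y)=(v_w(u),h),\qquad f_\omega(y)=\sup_{i\ge1}\varphi_i\big(\omega_i(X(y))\big),\qquad x^*=(w,0).\tag{14}$$

Write $\psi(y)$ for the polar angle of $X(y)$, and call the line $u=w$ the *axis*. By Lemma 2.1,

$$1\le\frac{\|X(y)\|}{\|y-x^*\|}\le1+\varepsilon,\qquad \lim_{y\to x^*}\frac{\|X(y)\|}{\|y-x^*\|}=1.\tag{15}$$

**LEMMA 3.1** *Let $\omega$ be admissible.*

(i) *The function $f_\omega$ is convex, has the unique minimizer $x^*$, and satisfies $0\le f_\omega\le\beta\|X\|^p$. For every $\kappa>1$, we have $f_\omega\ge\beta\|X\|^{\kappa p}$ near $x^*$. If $\cos\theta_i\ge\mu>0$ for all $i$, then $f_\omega\ge\beta\mu^p\|X\|^p$ everywhere.*

(ii) *For each $y\ne x^*$ there is $I$ with the following property. If $\omega'$ has the same first $I$ letters as $\omega$, then $f_{\omega'}$ coincides near $y$ with the maximum of the first $I$ terms in* (14).

(iii) *For each $I$, the first $I$ terms in* (14) *are negative on a ball about $x^*$ that does not depend on $\omega$.*

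*Proof* Each $\varphi_i$ is convex and continuously differentiable with positive derivative. It satisfies $\varphi_i(r)\le\beta r^p$ for $r\ge0$. Also $\varphi_i(0)<0$ and $\varphi_i(0)\to0$. This gives convexity, the upper bound, $f_\omega(x^*)=0$, and (iii).

If $r\in I_i$ and $r\le\|X\|\cos\theta_i$, then $f_\omega\ge\beta r^p$. For the last bound in (i), take $r=\mu\|X\|$. For the other lower bound, take $r=\|X\|^\kappa$. Then $i=O(\log(1/\|X\|))$, so admissibility gives $r\le\|X\|\cos\theta_i$ for small $X$. By convexity, $f_\omega>0$ away from $x^*$.

At $y\ne x^*$ some term is therefore positive. All terms with $i>I$ are at most $\beta p\,2^{-I(p-1)}\|X\|$, whatever their letters. This proves (ii). ∎

Fix a method that is convergent on all the functions $f_\omega$. By Lemmas 2.1(i) and 3.1(ii), their germs off the axis come from one countable family, independent of $w$ and $\omega$. Choose $w$ by Lemma 2.2, with $\Pi(u,h)=u$. After discarding a null set of seeds, we have two properties:

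- no run on any $f_\omega$ tests a point of the axis;
- $x_k\to x^*$ for each of the countably many eventually constant $\omega$.

Let $y$ be off the axis. Each $g\in\partial f_\omega(y)$ is a positive multiple of a vector

$$(\zeta\sin\nu,\ \cos\nu),\qquad \zeta\in\partial v_w(u).\tag{16}$$

Here $(\sin\nu,\cos\nu)$ is a nonnegative combination of the gradients at $X(y)$ of the active pieces of the active letters. These gradients have positive first components, so $\nu$ lies between the least and the greatest of their polar angles. By homogeneity they have positive inner products with $X(y)$, so

$$|\nu-\psi(y)|<\pi/2.\tag{17}$$

For the next three lemmas, fix $\theta\in\Theta$, $0\le\delta<\sin\theta$ and a positive integer $K$. Choose an integer $M$ such that $\Delta=\pi/(2M)$ satisfies $5\Delta\le\sin\theta-\delta$. For $0\le a\le\pi/2$, define the convex function

$$D_a(y)=v_w(u)\cos a-h\sin a=\|X(y)\|\sin(\psi(y)-a).$$

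**LEMMA 3.2** *Let $y$ be off the axis, and let $g$ satisfy* (13). *Suppose that, in* (16), *$\|\zeta\|\le1+\Delta$ and $\theta-\Delta\le\nu-a\le\pi/2$. Then*

$$D_a(x)\ge D_a(y)+2\Delta\|x-y\|.\tag{18}$$

*Proof* The vector $e_a=(\zeta\cos a,-\sin a)$ belongs to $\partial D_a(y)$. Both $e_a$ and the vector (16) have norm at most $1+\Delta$. Since $\|\zeta\|\ge1$, their inner product is

$$\|\zeta\|^2\sin\nu\cos a-\cos\nu\sin a\ge\sin(\nu-a)\ge\sin\theta-\Delta.$$

Let $e=(x-y)/\|x-y\|$. By (13), the distance from $g/\|g\|$ to $e\cos\phi$ is at most $\delta$. Hence

$$(e_a^Te)\cos\phi\ge\frac{\sin\theta-\Delta}{1+\Delta}-\delta(1+\Delta)\ge\sin\theta-\delta-3\Delta\ge2\Delta.$$

Thus $e_a^Te\ge2\Delta$, and the subgradient inequality gives (18). ∎

Put $a_j=\pi/2-j\Delta$ for $0\le j\le M$. Let $\gamma_0=\bar\gamma_\theta$, and let $\gamma_j=\gamma^+_{\theta,a_j}$ for $j\ge1$. If $a_j<\psi<\pi$, then

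$$\gamma_j(X)=\|X\|\max\{\cos\theta,\ \cos(\psi-a_j-\theta)\}.$$

For $j=0$, the remaining linear piece is inactive because $h<0$. The norm piece has a gradient of polar angle $\psi$, and it is active only if $\psi\ge a_j+2\theta$. This proves the following property.

**(P)** If $a_j<\psi<\pi$, the active pieces of $\gamma_j$ have gradients of polar angle at least $a_j+\theta$. If also $\psi<a_j+2\theta$, that angle equals $a_j+\theta$.

Call step $k$ *bad* if $k\ge K$ and $\delta(x_k,x_{k+1})>\delta$. For a given seed, call $\omega$ *$j$-confining* if the run on $f_\omega$ has a bad step, or has $\psi(x_k)\le a_j$ for infinitely many $k$. Powers of a letter denote repetition.

**LEMMA 3.3** *Fix a seed, a word $W$ and $j<M$. If $\omega=W\gamma_j^\infty$ is $j$-confining, then $\omega^L=W\gamma_j^L\gamma_{j+1}^\infty$ is $(j+1)$-confining for all large $L$.*

*Proof* By Lemma 3.1(ii), any finite initial part of the run on $f_\omega$, including its answers, is also an initial part of the run on $f_{\omega^L}$ for all large $L$. In particular, a bad step persists. We may therefore assume that $\psi(x_k)\le a_j$ infinitely often in the run on $f_\omega$.

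Choose a ball $O$ about $x^*$ on which the terms belonging to $W$ are negative, and on which $\|\zeta\|\le1+\Delta$ in (16). Only finitely many letters occur in the lists $\omega^L$. Hence Lemma 3.1(i) gives $\ell>0$ such that $\{f_{\omega^L}\le\ell\}\subset O$ for all $L$. Choose $k_0\ge K$ with $f_\omega(x_{k_0})\le\ell$ and $\psi(x_{k_0})\le a_j$. Let $L$ be so large that the two runs agree up to $x_{k_0}$.

Now consider the run on $f_{\omega^L}$, and suppose that it has no bad step. The values decrease from $k_0$ on, so $x_k\in O$ for $k\ge k_0$. Only $\gamma_j$ and $\gamma_{j+1}$ can be active there.

We first show that $\psi(x_k)\le a_j$ for all $k\ge k_0$. Otherwise some $k\ge k_0$ has $\psi(x_k)\le a_j<\psi(x_{k+1})$. Take the subgradient at $x_{k+1}$ given by (13). By (P), applied to both letters, its angle satisfies $\nu\ge a_j+\theta-\Delta$. Put

$$a=\max\{a_j,\ \nu-\pi/2\}\in[0,\pi/2].$$

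Then $\theta-\Delta\le\nu-a\le\pi/2$, so (18) holds. But (17) gives $\psi(x_k)\le a<\psi(x_{k+1})<\pi$. Hence $D_a(x_k)\le0<D_a(x_{k+1})$, which contradicts (18).

It remains to exclude the possibility that $a_{j+1}<\psi(x_k)\le a_j$ for all large $k$. Since $x_k\to x^*$, Lemma 3.1(iii) shows that eventually only $\gamma_{j+1}$ is active. As $\Delta<2\theta$, property (P) then gives $\nu=a_{j+1}+\theta$ at every late step. Summing (18) with $a=a_{j+1}$, we obtain for large $k$

$$D_a(x_k)\ge2\Delta\sum_{i\ge k}\|x_i-x_{i+1}\|\ge2\Delta\|x_k-x^*\|.$$

On the other hand, (15) gives $D_a(x_k)\le\|X(x_k)\|\sin\Delta<2\Delta\|x_k-x^*\|$. This contradiction shows that $\psi(x_k)\le a_{j+1}$ infinitely often. ∎

**LEMMA 3.4** *Every word $W$ has a proper extension $W'$, by letters of angle $\theta$, with the following property. For every admissible $\omega$ beginning with $W'$, the run on $f_\omega$ has a bad step with probability at least $1-2^{-K}$.*

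*Proof* Let $A$ be an event with $\Pr(A)>0$. In the run on $W\gamma_0^\infty$, infinitely many iterates have $h\ge0$, or infinitely many have $h\le0$. One of these alternatives holds on a part of $A$ of probability at least $\Pr(A)/2$. The letter $\gamma_0$ is even in $h$, and Lemma 3.3 holds equally with $h$ replaced by $-h$ and $\gamma^+$ by $\gamma^-$. So we may assume the first alternative. On that part of $A$, the list $W\gamma_0^\infty$ is $0$-confining.

Apply Lemma 3.3 for $j=0,\dots,M-1$. Each time, choose one nonrandom $L$ so large that the probability lost is at most $\Pr(A)/(8M)$. We obtain a list $\omega^*$ that is $M$-confining on a part of $A$ of probability at least $3\Pr(A)/8$. Since $a_M=0$ and no iterate lies on the axis, the run has a bad step on this part.

Only finitely many calls precede that step. By Lemma 3.1(ii), a long enough initial word $W_1$ of $\omega^*$, which we take longer than $W$, has the following property. On an event $A'\subset A$ with $\Pr(A')\ge\Pr(A)/4$, the same bad step occurs for every admissible continuation of $W_1$.

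Start with $A$ equal to the whole space, and repeat the argument with $(W_1,A\setminus A')$ in place of $(W,A)$. After $l$ repetitions the remaining event has probability at most $(3/4)^l$. Stop when its probability is at most $2^{-K}$. ∎

**THEOREM 3.2** *Let $n\ge2$ and $p>1$. The methods below may be randomized.*

(i) *Let $0<\alpha<\beta$. For every method convergent on $\mathcal F(p,\alpha,\beta)$, there is $f$ in this class such that, with probability one,*

$$\limsup_{k\to\infty}\delta(x_k,x_{k+1})\ge\sqrt{1-(\alpha/\beta)^{2/p}}.$$

(ii) *Let $1\le s<p$. For every method convergent on $\mathcal G(s,p)$, there is $f$ in this class such that, with probability one,*

$$\limsup_{k\to\infty}\delta(x_k,x_{k+1})\ge1.$$

*Proof* (i) Take $\Theta=\{\theta\}$, where $\cos\theta=(\alpha/\beta)^{1/p}$. By Lemma 3.1(i) and (15), every $f_\omega$ belongs to $\mathcal F(p,\alpha,\beta)$. Starting from the empty word, apply Lemma 3.4 successively for $K=1,2,\dots$, with $\delta=(1-1/K)\sin\theta$. The words extend one another and define a list $\omega$. By the Borel–Cantelli lemma, almost surely the run on $f_\omega$ has, for every large $K$, a step $k\ge K$ with

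$$\delta(x_k,x_{k+1})>(1-1/K)\sin\theta.$$

This proves (i).

(ii) Carry out the construction with an exponent $p_0\in(s,p)$ in place of $p$, and with $\Theta=\{\arccos(1/(K+1)):K\ge1\}$. By Lemma 3.1(i) with $\kappa=p/p_0$, every admissible $\omega$ gives $f_\omega\in\mathcal G(s,p)$. Argue as in (i), using the angle with $\cos\theta=1/(K+1)$ in round $K$. Every round adds at least one letter, so the $i$th letter has $\cos\theta_i\ge1/(i+1)$. The resulting list is therefore admissible. Since the sines of the angles tend to 1, the conclusion follows. ∎

Theorems 3.1 and 3.2 together give the following result.

**COROLLARY 3.1** *Let $n\ge2$, $p>1$ and $\tau>0$. Consider convergent methods whose steps satisfy* (3), *with parameters $c_k$ of their own choice.*

(i) *The least bound on $\limsup\delta_k$ that can be guaranteed on $\mathcal F(p,\alpha,\beta)$ is $\sigma$.*

(ii) *Condition* (4) *can be guaranteed on $\mathcal F(p,\alpha,\beta)$ if and only if $\alpha=\beta$.*

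(iii) *Condition* (5) *can be guaranteed on $\mathcal G(s,p)$ if and only if $s=p$. On $\mathcal G(p,p)$, the number* 1 *in* (5) *cannot be replaced by a smaller constant.*

### 3.3 A Prescribed Proximal Parameter

If $c$ is prescribed, the length of the subgradient matters as well as its direction. Let $p>1$ and $0<\alpha<\beta$, and let $\mathcal F_0$ be the class of $f$ satisfying

$$\alpha\|y-x^*\|^p\le f(y)-f^*\le\beta\|y-x^*\|^p\quad\text{for all } y\in R^n.$$

Put $p'=p/(p-1)$, $\mu=(\alpha/\beta)^{1/p}$ and

$$\chi(m)=\mu^p/p+m^{p'}/p'.$$

This function is strictly convex and superlinear, with $\chi(0)>0$ and $\chi(1)<1$. So $\chi(m)=m$ has exactly two roots $0<m_-<m_+$. Define

$$\hat\sigma=\sigma\quad(p\le2),\qquad \hat\sigma=\frac{m_+-m_-}{m_++m_-}\quad(p>2).$$

**THEOREM 3.3** *Let $n\ge2$, $\tau=1$ and $c>0$. If $\delta>\hat\sigma$, there is a deterministic method that finds a solution of* (3) *in finitely many calls for every $f\in\mathcal F_0$ and every $x$. If $\delta<\hat\sigma$, there is none. Furthermore, $\hat\sigma>\sigma$ when $p>2$.*

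*Proof* Let $\rho=\|y-x^*\|>0$ and $g\in\partial f(y)$. Put $e=(y-x^*)/\rho$, $G=g/(p\beta\rho^{p-1})$ and $m=\|G\|$. On $\mathcal F_0$, inequality (9) holds with $s=p$ for all $\rho$ and $r$. Taking $r=\rho m^{1/(p-1)}$ gives $G^Te\ge\chi(m)$. Hence $m\in[m_-,m_+]$, and for $\lambda>0$,

$$\|G-\lambda e\|^2\le Q(m):=m^2-2\lambda\chi(m)+\lambda^2.$$

If $p\le2$, take $\lambda=\mu^{p-2}$ and write $m=\mu^{p-1}z$. Since $p'\ge2$,

$$Q(m)-\sigma^2\lambda^2=2\mu^{2p-2}\left[\frac{z^2-1}{2}-\frac{z^{p'}-1}{p'}\right]\le0.$$

If $p>2$, take $\lambda=(m_++m_-)/2$. Then $Q$ is strictly convex as a function of $m^2$, and $Q(m_\pm)=\hat\sigma^2\lambda^2$. So $Q\le\hat\sigma^2\lambda^2$ on $[m_-,m_+]$. The point $m_0=\mu^{p-1}$ has $\chi(m_0)=\mu m_0<m_0$, so it is interior to this interval. Therefore

$$\hat\sigma^2\lambda^2>Q(m_0)=(m_0-\lambda\mu)^2+\sigma^2\lambda^2,$$

which proves $\hat\sigma>\sigma$.

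In both cases we have shown that

$$\|g-H(y)\|\le\hat\sigma\|H(y)\|,\qquad H(y)=p\beta\lambda\rho^{p-1}e.$$

Suppose $\delta>\hat\sigma$. If $x=x^*$, take $y=x$. Otherwise, some $\bar y$ strictly between $x^*$ and $x$ satisfies $cH(\bar y)=x-\bar y$. The inequality

$$\|cH(y)+y-x\|+c\hat\sigma\|H(y)\|<\delta\|y-x\|$$

holds at $\bar y$, and hence on a neighbourhood of $\bar y$. There (3) holds for every subgradient, so testing a dense sequence finds a solution.

Next suppose that $\delta<\sigma$ and that a solver exists. Choose $\beta'\in(\alpha,\beta)$ so that (6), with $\beta'$ in place of $\beta$, still exceeds $\delta$. Choose $\varepsilon$ with $(1+\varepsilon)^p\beta'\le\beta$. By (15), the functions $f_\omega$ used in Theorem 3.2(i) for $(\alpha,\beta')$ all belong to $\mathcal F_0$.

Repeated use of the solver gives iterates and subgradients $g_{k+1}\in\partial f(x_{k+1})$ with

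$$c\,[f(x_k)-f(x_{k+1})]\ge(1-\delta)\|x_k-x_{k+1}\|^2,\qquad c\|g_{k+1}\|\le2\|x_k-x_{k+1}\|.$$

Thus $g_k\to0$. Since $\|g_k\|\ge\alpha\|x_k-x^*\|^{p-1}$, this method is convergent on $\mathcal F_0$. The proof of Theorem 3.2(i) needs convergence only on the $f_\omega$, so it yields a step with $\delta(x_k,x_{k+1})>\delta$. This is a contradiction.

It remains to treat $p>2$ and $\delta<\hat\sigma$. Put $A=p\beta\lambda$, and choose $\delta_1>\delta$ and $\varepsilon\in(0,1]$ with $(1+\varepsilon)\delta_1<\hat\sigma$. For $m\in(m_-,m_+)$,

$$\min_{\rho\ge0}\{\beta\rho^p-\alpha-p\beta m(\rho-1)\}=p\beta(m-\chi(m))>0.$$

Since $m_\pm=\lambda(1\pm\hat\sigma)$, there is $\eta>0$ such that

$$\alpha+2\eta+A(\rho-1)+(1+\varepsilon)\delta_1A|\rho-1|\le\beta\rho^p\qquad(\rho\ge0).$$

Use (7) in one variable, and define

$$F(\rho)=\max\{\alpha\rho^p,\ \alpha+\eta+A(\rho-1)+\delta_1Av_w(\rho)\},\qquad f(y)=F(\|y\|).$$

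For $w$ close to 1, we have $F(\rho)\le\beta\rho^p$, and the second entry is strictly the larger at $\rho=w$. The convex function $F$ has its minimum at $0$, so it is nondecreasing and $f\in\mathcal F_0$. Its one-sided derivatives at $w$ are $(1\mp\delta_1)A$.

Take $\|x\|=1+cA$, and suppose that $y$ and $g$ satisfy (3). Put $d=x-y$. If $\|y\|<w$, then

$$(1-\delta_1)cA\ge c\|g\|\ge(1-\delta)\|d\|\ge(1-\delta)(\|x\|-w).$$

If $\|y\|>w$, then $g$ points along $e=y/\|y\|$. Squaring (3) and dropping the components orthogonal to $e$ gives $\big|c\|g\|-e^Td\big|\le\delta|e^Td|$. Hence $e^Td>0$ and

$$(1+\delta_1)cA\le c\|g\|\le(1+\delta)e^Td\le(1+\delta)(\|x\|-w).$$

Since $\|x\|-w\to cA$ as $w\to1$, both cases are impossible for $w$ close to 1. Every solution therefore has $\|y\|=w$. By Lemmas 2.1(i) and 2.2, with $\Pi(y)=\|y\|$, we can choose such a $w$ so that this sphere is never tested. ∎

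## 4 CONCLUDING REMARKS

Corollary 3.1 shows that the relaxation from (4) to (5) in [13] is necessary for a black-box implementation. On the class with two-sided growth of exponent $p>1$, the relaxed algorithm can always be run, whereas no convergent method can guarantee Rockafellar's condition, or even a fixed bound below 1. When the two growth exponents differ, (5) is lost as well. The more general step (2) remains solvable for exactly the exponents $q$ given by Theorem 2.1.

The lower bounds concern tests with exact subgradients, and the hard functions have infinitely many pieces. They do not apply to the $\varepsilon$-subgradient criteria of [1,2,12], or to methods that are given the structure of $f$. The positive results assert finite termination of each step, and the superlinear rate in Theorem 3.1 counts iterations, not oracle calls. Theorem 2.1 concerns a given $x$ and $t$; it does not rule out a run of steps (2) in which the method selects these itself.

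Theorem 3.3 leaves the case $\delta=\hat\sigma$ undecided, and it treats only one step. We do not know the least attainable value of $\limsup\delta_k$ over a whole run when $p>2$ and the sequence $\{c_k\}$ is fixed in advance.
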